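\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\draw}{\mathrm{draw}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Inference from Typical Evidence in Pairwise Graphical Models under Local Lemma Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference in two-layer networks where each observation is a noisy function of two independent hidden variables over arbitrary finite alphabets. Suppose that each variable affects at most $d$ observations, and that each observation departs from a default value with probability at most $p$. For fixed $d$ and a fixed observation alphabet, we give a polynomial time algorithm that samples from the posterior and approximates the likelihood, with high probability over evidence drawn from the model, whenever $pd^3$ is below an absolute constant.

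If in addition no value of a hidden variable triggers more than $L$ departures in expectation, then $pd^2\le c(L)$ suffices. This is the scale of the counting Lov\'asz Local Lemma, which covers the case in which every observation takes its default value. Assuming that learning sparse parities with noise is hard, this second condition is optimal up to a constant factor for every sufficiently large fixed $L$. Hard constraints are allowed, and no regularity condition is imposed on the evidence.
\end{abstract}

\section{Introduction}

\subsection{Background}

Moitra \cite{M} showed that under conditions resembling those of the Lov\'asz Local Lemma \cite{EL}, one can approximately count and sample the solutions of a CNF formula. A long sequence of improvements followed, including \cite{FGYZ,JPV,HWY,WY}. Liu, Wang, Yin, Zhang and Zhou \cite{LWYZZ} recently reached the right scale. If each constraint fails with probability at most $p$ and meets at most $D$ others, then counting and sampling are tractable when $4ep(D+1)^2\le 1$. Samplers at this scale were also given in \cite{Ach,JMP}. The problem becomes $NP$-hard when $pD^2$ is a large constant \cite{BGGGS}.

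One of Moitra's motivations was inference. In his cause networks the variables are hidden, the value of every clause is observed, and the task is to sample the variables given these observations. He gave an algorithm for clauses of width $k\gtrsim 70\log d$, where $d$ is the maximum degree, provided that the evidence is \emph{regular}: no clause may be adjacent to too many clauses that took their unlikely value. He also raised the prospect of handling noisy observations and non-uniform priors.

Call an observation that takes an unlikely value an \emph{alarm}. The counting local lemma solves the inference problem when there are no alarms at all. But a large network typically produces a linear number of alarms, and somewhere they will be packed tightly enough to violate regularity. Conditioning on them destroys the hypothesis of the local lemma. Nor can we hope to handle all evidence, since inference is $NP$-hard in the worst case \cite{DL}. This leaves the following question.

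\begin{question}
How rare must alarms be for inference to be tractable on evidence that the model itself generates? Is the counting threshold $pd^2\lesssim1$ enough?
\end{question}

Several lines of work take advantage of typical evidence. Information percolation \cite{AB,PW} bounds posterior correlations on general graphs. Tobias, Breuckmann and Placke \cite{TBP} analyze a posterior sampler for matchable codes in terms of a ratio of partition functions, which they argue is small for typical errors. Annealing through a sequence of typical instances is used for spin glasses in \cite{HMRW} and for random $k$-SAT in \cite{WYYZ}. None of these gives an algorithm for an arbitrary graph with arbitrary hard constraints.

\subsection{Our Results}

We consider networks in which each observation has two hidden parents.

\begin{definition}
A \emph{pairwise network} consists of a simple graph $G=(V,E)$ with $n$ vertices and maximum degree at most $d$, independent hidden variables $X_v\sim\pi_v$ on finite alphabets, and observations $Y_e\in\{0,\dots,r-1\}$, where $r\ge2$. The observations are independent given $X$, and the law of $Y_e$ depends only on the two endpoints of $e$. The edge $e$ is \emph{silent} if $Y_e=0$ and is an \emph{alarm} otherwise. We set $p=\max_e\Pr[Y_e\ne0]$. For $L\ge1$, the network has \emph{load} at most $L$ if
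\[
\sum_{e\ni v}\Pr[Y_e\ne0\mid X_v=s]\le L\qquad\text{for every vertex $v$ and value $s$.}
\]
\end{definition}

In the language of diagnosis, bounded load says that each disease produces a bounded number of symptoms on average. It does not make the interactions weak. For example, let each vertex either be idle or point to one of its neighbors, each with probability $p/2$. Let an edge raise an alarm if one endpoint points to the other and the other is idle or points back. The load is at most $1+pd$. Yet if all edges are silent, a single pointer forces a chain of pointers that can end only by running into a cycle.

\begin{theorem}\label{thm:main}
For every $L\ge1$ there is a constant $c(L)>0$ for which the following holds. Consider a pairwise network that satisfies at least one of these conditions:
\begin{enumerate}
\item[(i)] $pd^3\le 1/2500$;
\item[(ii)] the load is at most $L$ and $pd^2\le c(L)$.
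\end{enumerate}
There is a randomized algorithm that takes the network, evidence $y$ and $\eps\in(0,1/2)$, and has the following guarantee for all $y$ in a set of probability at least $1-\eps$. It outputs a sample whose law is within $\eps$ in total variation of the law of $X$ given $Y=y$. It also outputs a number that, with probability at least $1-\eps$, is within a factor $1\pm\eps$ of $\Pr[Y=y]$. Its expected running time is $(nr/\eps)^{O(d^2\log r)}$ times a polynomial in the input length. In case (ii) the implied constant depends on $L$.
\end{theorem}

Neither condition involves the sizes of the alphabets or the smallest probability in the model. Our $c(L)$ is doubly exponentially small in $L$. The dependence on $d$ in (ii) is the right one:

\begin{theorem}\label{thm:hard}
Assume that learning sparse parities with noise is hard (Assumption~\ref{ass:lpn}), and fix $d\ge10^4$. On pairwise networks with $r=3$, load at most $10^4$ and $pd^2\le10^8$, no randomized polynomial time algorithm samples from the posterior with total variation error at most $1/40$ on average over the evidence.
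\end{theorem}

So under this assumption, for each fixed $L\ge10^4$, the threshold for typical inference in pairwise networks of load at most $L$ is $p=\Theta(1/d^2)$. We do not answer the question in full. For unbounded load we only place the exponent between $2$ and $3$, and we do not treat observations with three or more hidden parents.

As in \cite{M}, the analysis uses a comparison procedure that depends on marginals we cannot compute. It fixes a block of variables, resamples the observations on the boundary of the block, and continues wherever a new alarm appears. Comparing two distributions through the constraints on which they differ is an idea we take from Wang and Yin \cite{WY}. Earlier analyses use the local lemma to show that each step is unlikely. Here that is false, since next to a forced chain of pointers a step can have probability close to one.

We instead bound the weight of a whole run in two ways. In the first bound the values that the procedure fixes follow the prior, but the new alarms cost nothing. In the second bound the new alarms cost their prior probability, but we have no control over the fixed values. The key point is that the conditional probabilities in the second bound telescope. As a result, each bound contains only \emph{one} ratio of partition functions, and its denominator cancels when we average over the evidence. We then take the geometric mean of the two bounds, as in the Bhattacharyya bound of coding theory. Under bounded load this charges roughly $\sqrt p$ to a step that has $d$ possible directions, which explains the condition $pd^2\lesssim1$.

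The procedure shows that a function which barely changes under local resampling has almost the same mean before and after one observation is added. We apply this to a hitting probability of a tempering chain, and obtain a sampler without bounding any mixing time.

\subsection{Further Applications}

Group the fair bits of a cause network into blocks. Call it a \emph{two-block network} if each clause uses variables from two blocks, each pair of blocks supports at most one clause, and each block meets at most $d$ clauses. The formulas used in \cite{BGGGS} to prove hardness of counting have this form. Treat each block as one hidden variable, and treat a false OR or a true AND as an alarm. Then $p\le2^{-k}$, and Theorem~\ref{thm:main} gives the following, with logarithms to base two.

\begin{corollary}
Fix $k$ and $d$, and consider two-block cause networks whose clauses have between $k$ and $2k$ variables. Posterior sampling from typical evidence takes polynomial time if $k\ge3\log d+12$. If each clause has at least $\log d$ variables in each of its blocks, so that the load is at most $1$, then $k\ge2\log d+O(1)$ suffices.
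\end{corollary}

The restriction to typical evidence in Theorem~\ref{thm:main} is needed however small $p$ is. Let each vertex be active with tiny probability, and let an active vertex hold one of three colors. Let an edge with two active endpoints report whether their colors agree. The evidence in which every edge reports disagreement has positive probability exactly when $G$ is $3$-colorable.

\section{Preliminaries}

Priors and observation probabilities are given as rational numbers, and we assume that each $\pi_v$ has full support. Let $\pi$ be the product prior. Write $a_e(x)=\Pr[Y_e\ne0\mid X=x]$. For an edge $e$ oriented from $u$ to $w$, let
\[
h_e(s)=\E\, a_e(s,X_w),\qquad H_u(s)=\sum_{e\text{ out of }u}h_e(s).
\]
Then $\E H_u(X_u)\le pd$, and the load condition says that $H_u\le L$.

For evidence $y$ let $K_e(x)=\Pr[Y_e=y_e\mid X=x]\in[0,1]$. For $W\subseteq V$ let
\[
f_W(x)=\prod_{e:\,e\cap W=\emptyset}K_e(x),\qquad Z_W=\E_\pi f_W .
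\]
Thus $Z=Z_\emptyset$ is the probability of $y$, and $\mu=\pi f_\emptyset/Z$ is the posterior. We only consider $y$ with $Z>0$. The number $Z_W$ is the probability of the observations that do not touch $W$, and it increases with $W$. An expectation over the evidence is a sum weighted by $Z$, so
\begin{equation}\label{eq:erase}
\E_y[Z_W/Z]\le\sum_y Z_W\le r^{d|W|}.
\end{equation}

For a function $\phi$ of $x$, let $\phi_W$ be the result of averaging $\phi$ over $x_W\sim\pi$. We use the fact that a vertex lies in at most $(ed)^\ell$ connected sets of size at most $\ell$ \cite{BCKL}.

We will often bound a sum over trees whose nodes are disjoint sets of vertices, with nonnegative weights that factor along the tree. To do so we drop the disjointness requirement and give each node its own independent copy of the random variables. This only adds terms. The enlarged sum obeys a recursion, and we bound it by induction on the depth of the trees.

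\section{A Comparison Procedure}\label{sec:proc}

In this section we fix a network, evidence $y$, and a pair of vertices $b$ called the \emph{root}. We make no assumption on $p$.

\subsection{Units and Scans}

The procedure has two ingredients, which we will choose differently in cases (i) and (ii).

The first is a partition of $V$ into connected sets called \emph{units}, together with a set $\cK$ of \emph{kept} edges. Both may depend on $y$. Every kept edge lies inside a unit, and every alarm is kept. For a union of units $C$, define a number $m(C)$ and a distribution $\nu$ on assignments to $C$ by
\[
m(C)\,\nu(x_C)=\pi(x_C)\prod_{e\in\cK,\ e\subseteq C}K_e(x).
\]
Distinct units are independent under $\nu$. A unit with one vertex has $m=1$ and $\nu=\pi$.

The second ingredient is a \emph{scan}. Let $B\subseteq W$ be unions of units, and let $R$ be the set of edges between $B$ and $V\setminus W$. These edges are silent in $y$. A scan reads a fresh pattern of alarms on $R$ and returns an \emph{outcome} $J$. The outcome determines a block $B(J)\subseteq V\setminus W$, which is a union of units that each meet $R$. We require two properties.
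\begin{enumerate}
\item[(1)] The all-silent pattern, and no other, has the outcome $\emptyset$. This is the only outcome with an empty block.
\item[(2)] A pattern has outcome $J$ exactly when all edges of $R$ that do not enter $B(J)$ are silent, and the edges that enter $B(J)$ satisfy some condition depending on $J$.
\end{enumerate}
If the fresh pattern is drawn from the model given $x$, then $J$ has probability
\begin{equation}\label{eq:scan}
\lambda(J\mid x)=\beta_J(x_B,x_{B(J)})\prod_{e\in R,\ e\cap B(J)=\emptyset}K_e(x),
\end{equation}
where $\beta_J\in[0,1]$ is the probability of that condition, and $\beta_\emptyset=1$.

\subsection{Histories}

A \emph{history} $\tau$ of length $t$ consists of disjoint blocks $B_0,\dots,B_t$, outcomes $J_0,\dots,J_{t-1}$, choices $A_i\in\{\emptyset,J_i\}$, and an assignment $\sigma$ to $W_t=B_0\cup\dots\cup B_t$. We say that step $i$ \emph{stays} if $A_i=\emptyset$ and \emph{switches} otherwise. The \emph{type} of $\tau$ is its sequence of stays and switches.

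Let $R_t$ be the set of edges between $B_t$ and $V\setminus W_t$, and let $\lambda_t$ be given by \eqref{eq:scan} for $B_t\subseteq W_t$. On configurations with $x_{W_t}=\sigma$, define the distribution
\[
\omega_t(x)=\frac1{N_t}\,\pi(x_{V\setminus W_t})\prod_{e\not\subseteq W_t,\ e\notin R_t}K_e(x).
\]
This is the posterior given $\sigma$ after the observations on $R_t$ are erased. Note that $N_t\le Z_{W_t}$. Set
\[
P_t(J)=\E_{\omega_t}\lambda_t(J\mid x),\qquad
\omega_t^J(x)=\frac{\omega_t(x)\lambda_t(J\mid x)}{P_t(J)},\qquad
\rho_t=\omega_t^\emptyset .
\]
Then $\omega_t=\sum_JP_t(J)\,\omega_t^J$.

\medskip
\noindent\textsc{Comparison Procedure}
\begin{enumerate}\itemsep0pt
\item Let $B_0$ be the union of the units that meet $b$. For each assignment $\sigma$ to $B_0$, create a history of length $0$ with weight $w=\mu(x_{B_0}=\sigma)$.
\item Extend each history $\tau$ of length $t$ by every outcome $J\ne\emptyset$, both choices $A\in\{\emptyset,J\}$, and every assignment $\sigma'$ to $B_{t+1}=B(J)$. The extension has weight
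\[
w(\tau)\,P_t(J)\,\omega_t^A(x_{B(J)}=\sigma').
\]
\end{enumerate}
Histories of weight zero are discarded. The procedure is used only in the analysis.

\begin{lemma}\label{lem:cond}
We have $\rho_0=\mu(\cdot\mid\sigma)$, and for each extension $\rho_{t+1}=\omega_t^A(\cdot\mid\sigma')$. As distributions on the unassigned variables, $\omega_0$ does not depend on $\sigma$, and $\omega_{t+1}$ depends on neither $A$ nor $\sigma'$.
\end{lemma}

\begin{proof}
Fix the values on $W_{t+1}$. By \eqref{eq:scan}, both $\lambda_t(\emptyset\mid x)$ and $\lambda_t(J\mid x)$ are constant multiples of the product of $K_e$ over the edges from $B_t$ to $V\setminus W_{t+1}$. So $\omega_t^A(\cdot\mid\sigma')$ is proportional to $\pi\prod_{e\not\subseteq W_{t+1}}K_e$, and so is $\rho_{t+1}$. The same argument applies to $\rho_0$. The second claim holds because no edge in the definition of $\omega_t$ touches $B_t$.
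\end{proof}

\subsection{Two Bounds on the Weight of a History}

The first bound compares the fixed values with $\nu$.

\begin{lemma}\label{lem:first}
Let $\gamma_i(x)=P_i(J_i)\lambda_i(\emptyset\mid x)$ if step $i$ stays, and $\gamma_i(x)=P_i(\emptyset)\lambda_i(J_i\mid x)$ if it switches.
\begin{enumerate}
\item[(a)] For every $x$ that agrees with $\sigma$,
\[
w(\tau)\rho_t(x)=\frac{\pi(x)}Z\prod_{i<t}\gamma_i(x)\prod_{e\notin R_0\cup\dots\cup R_{t-1}}K_e(x).
\]
\item[(b)] For fixed $x$ and a fixed type, the sum of $\prod_{i<t}\gamma_i(x)$ over the histories that agree with $x$ is at most $1$.
\item[(c)] Let $C$ be a union of units and let $C\subseteq\Omega\subseteq V$. The histories of a fixed type that satisfy $C\subseteq W_t\subseteq\Omega$ and assign $\sigma_C$ to $C$ have total weight at most $\frac{m(C)Z_\Omega}{Z}\,\nu(\sigma_C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction. For $t=0$ both sides equal $\mu(x)$. Suppose it holds for $t$, and delete the factor $\lambda_t(\emptyset\mid x)=\prod_{e\in R_t}K_e(x)$ from the right side. By \eqref{eq:scan}, what remains is proportional to $\omega_t$ as a function of $x_{V\setminus W_t}$. Evaluating it on the support of $\rho_t$ shows that it equals $w(\tau)\omega_t(x)/P_t(\emptyset)$. By Lemma~\ref{lem:cond}, an extension $\tau'$ satisfies
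\[
w(\tau')\rho_{t+1}(x)=w(\tau)P_t(J)\,\frac{\omega_t(x)\lambda_t(A\mid x)}{P_t(A)}
=\frac{w(\tau)\omega_t(x)}{P_t(\emptyset)}\,\gamma_t(x),
\]
which proves (a).

Given $x$ and the type, a history is determined by its outcomes. At each step $\gamma_i$ sums to at most $1$ over $J_i$, which proves (b).

For (c), the kept edges inside $C$ and the edges that miss $\Omega$ belong to no $R_i$. Retain only these edges in the last product of (a), apply (b), and sum over all $x$ with $x_C=\sigma_C$.
\end{proof}

The second bound charges the fresh alarms. Define
\[
F_i=\E_{x\sim\nu}\,\beta_{J_i}(\sigma_{B_i},x_{B_{i+1}}),\qquad
\draw(\tau)=\nu(\sigma_{B_0})\prod_{i<t}\omega_i^{A_i}(x_{B_{i+1}}=\sigma_{B_{i+1}}).
\]
All we will use about $\draw$ is that each of its factors is a probability distribution on the values of one block, given the earlier part of the history.

\begin{lemma}\label{lem:second}
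$\displaystyle w(\tau)\le\frac{m(W_t)Z_{W_t}}Z\,\draw(\tau)\prod_{i<t}F_i$.
\end{lemma}

\begin{proof}
Write $N_iP_i(J_i)$ as a sum over $x_{V\setminus W_i}$, using \eqref{eq:scan}. Among the factors that involve $B_{i+1}$, retain the prior, $\beta_{J_i}$ and the kept edges, and bound the others by $1$. The sum now factors. The part over $B_{i+1}$ equals $m(B_{i+1})F_i$. The other part contains the edges from $W_i$ to $V\setminus W_{i+1}$ and the edges inside $V\setminus W_{i+1}$, so it equals $N_{i+1}$. Therefore
\[
P_i(J_i)\le m(B_{i+1})\,F_i\,\frac{N_{i+1}}{N_i}.
\]
In the same way, $\mu(x_{B_0}=\sigma_{B_0})\le m(B_0)\nu(\sigma_{B_0})N_0/Z$. Multiply these inequalities. The ratios telescope to $N_t/Z\le Z_{W_t}/Z$.
\end{proof}

\subsection{What the Procedure Proves}

Fix $\ell\ge2$. Let $\cW$ be the family of sets $W\supseteq b$ of size at most $\ell$ that are connected once $b$ is added as an edge. The \emph{overflow} $\delta=\delta(y)$ is the total weight of the histories with $|W_t|>\ell$.

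\begin{lemma}\label{lem:local}
For every function $\phi$ with values in $[0,1]$ there is a number $\bar\phi$ such that
\[
\E_{\mu}\big|\E_\mu[\phi\mid x_{B_0}]-\bar\phi\big|\le\delta+\frac{2^\ell}Z\sum_{W\in\cW}\E_\pi\big[f_W|\phi-\phi_W|\big].
\]
\end{lemma}

\begin{proof}
Take $\bar\phi=\E_{\omega_0}\phi_{B_0}$, which does not depend on $\sigma$. If $|B_0|>\ell$ then $\delta\ge1$ and we are done. Otherwise let $\Delta(\tau)=|\E_{\rho_t}\phi_{W_t}-\E_{\omega_t}\phi_{W_t}|$. For a history of length $0$,
\[
|\E_\mu[\phi\mid\sigma]-\bar\phi|\le\E_{\rho_0}|\phi-\phi_{W_0}|+\Delta(\tau).
\]
Since $\omega_t$ is a mixture of the $\omega_t^J$,
\[
\Delta(\tau)\le\sum_{J\ne\emptyset}P_t(J)\,\big|\E_{\omega_t^\emptyset}\phi_{W_t}-\E_{\omega_t^J}\phi_{W_t}\big|.
\]
If $|W_t\cup B(J)|>\ell$, bound the absolute value by $1$ and charge it to the overflow. Otherwise compare both expectations with $\E_{\omega_{t+1}}\phi_{W_{t+1}}$. By Lemma~\ref{lem:cond} this number is the same for all extensions $\tau'$ with outcome $J$, so the absolute value is at most
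\[
\sum_{A,\sigma'}\omega_t^A(\sigma')\Big(\E_{\rho_{t+1}}\big[|\phi-\phi_{W_t}|+|\phi-\phi_{W_{t+1}}|\big]+\Delta(\tau')\Big).
\]
Iterating, the left side of the lemma is at most
\[
\delta+\sum_{\tau:\,|W_t|\le\ell}w(\tau)\,\E_{\rho_t}\big[|\phi-\phi_{W_{t-1}}|+|\phi-\phi_{W_t}|\big],
\]
where $W_{-1}=\emptyset$. The last product in Lemma~\ref{lem:first}(a) is at most $f_{W_{t-1}}\le f_{W_t}$. So by Lemma~\ref{lem:first}(b), each type contributes at most $\frac2Z\sum_{W\in\cW}\E_\pi[f_W|\phi-\phi_W|]$. Since $t\le\ell-2$, there are fewer than $2^{\ell-1}$ types.
\end{proof}

In particular, $\delta$ bounds the influence of the root on any function of the variables at distance more than $\ell$ from it.

\section{How Large Is the Overflow?}\label{sec:overflow}

\begin{theorem}\label{thm:overflow}
Under either condition of Theorem~\ref{thm:main}, the units and the scan can be chosen so that
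\[
\E_y\,\delta\le C_0\,2^{-\ell/(2d)}
\]
for every root and every $\ell\ge2$. Here $C_0=4$ in case (i), and $C_0$ depends only on $L$ in case (ii).
\end{theorem}

\subsection{Arbitrary Load}

Assume that $pd^3\le1/2500$. Let $I(y)$ be a maximal matching among the alarms, chosen by a fixed rule. Keep every edge that touches a matched vertex, and let the units be the components of $(V,\cK)$. By maximality every alarm is kept. Absorbing the neighborhood of an independent family of bad events goes back to Alon \cite{A}, and is also the basis of the expansion in \cite{LWYZZ}.

The scan visits the vertices of $B$ in a fixed order. A vertex $u$ \emph{fires} if it has a fresh alarm to a unit outside $W$ that has not yet been claimed. In that case it \emph{claims} all unclaimed units outside $W$ that are adjacent to it. The outcome is the set of fired vertices, and its block is the union of the claimed units. This satisfies (1) and (2). Different vertices claim different units, so
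\[
F_i\le\prod_{u\in J_i}F_u,\qquad\text{where}\quad F_u=\sum_{w}\E_{x\sim\nu}\,a_{uw}(\sigma_u,x_w)
\]
and $w$ ranges over the neighbors of $u$ in the units that it claims.

The \emph{skeleton} of a history is the pair $(U,I)$, where $U$ is the set of all fired vertices and $I$ is the set of matched edges inside $W_t$. The skeleton determines the units inside $W_t$, the blocks, the outcomes and the claims, without further reference to $y$. Indeed, the nontrivial units inside $W_t$ are the components of the edges that touch the endpoints of $I$, and $J_i=U\cap B_i$.

\begin{lemma}\label{lem:skeleton}
The expected total weight of the histories with skeleton $(U,I)$ and a fixed type is at most $p^{|I|}(pd)^{|U|/2}$.
\end{lemma}

\begin{proof}
Write $W=W_t$ and fix $y$. The histories in question differ only in $\sigma$. Take the geometric mean of Lemma~\ref{lem:first}(c), with $C=\Omega=W$, and Lemma~\ref{lem:second}. By Cauchy--Schwarz their total weight is at most
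\[
\frac{m(W)Z_W}Z\sum_\sigma\Big(\nu(\sigma)\,\draw(\tau)\prod_{u\in U}F_u\Big)^{1/2}
\le\frac{m(W)Z_W}Z\Big(\E_{\sigma\sim\nu}\prod_{u\in U}F_u\Big)^{1/2}.
\]
Split $U$ into $U_0$ and $U_1$ according to the parity of the index of the block. Blocks are independent under $\nu$, so the last expectation equals $S_0S_1$, where $S_j=\E_\nu\prod_{u\in U_j}F_u$.

Now average over $y$, which cancels $Z$. The edges that touch $W$ and are not kept must be silent. Summing $Z_W$ over the observations that miss $W$ gives at most $1$. What remains is a sum over the observations on the kept edges inside $W$, with every edge of $I$ an alarm. By Cauchy--Schwarz,
\[
\sum m(W)\sqrt{S_0S_1}\le\Big(\sum m(W)S_0\Big)^{1/2}\Big(\sum m(W)S_1\Big)^{1/2}.
\]
In $S_j$ the sample $\sigma$ is used only on blocks of one parity, and the sample $x$ only on blocks of the other. We may therefore regard them as a single sample from $\nu$. Expand the product by choosing one edge $uw$ for each $u\in U_j$. There are at most $d^{|U_j|}$ choices. Each contributes to $\sum m(W)S_j$ the probability, under the model, that the chosen edges and the edges of $I$ are all alarms.

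These edges form a matching. The chosen edges are not kept, so they avoid $I$, and they end in different claimed units, none of which meets $U_j$. Hence $\sum m(W)S_j\le p^{|I|}(pd)^{|U_j|}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overflow} in case (i)]
We arrange $U\cup I$ as a tree below the root $b$. Each nontrivial unit in $W_t$ contains a vertex of $b$ or a neighbor of the vertex that claimed it. So one of its matched edges has an endpoint within distance two of that vertex. The other matched edges of the unit can be reached from this one in steps of distance at most two. Each fired vertex lies in $b$, or is adjacent to the vertex that claimed it, or is adjacent to a matched vertex of its own unit. Thus every node of the tree has at most $4d$ possible children that are vertices, and at most $6d^3$ that are edges.

A skeleton has at most $2^{|U|}$ types. By Lemma~\ref{lem:skeleton}, the quantity $\E_y\sum_\tau w(\tau)2^{|U|+|I|}$ is at most the total weight of these trees, where a vertex has weight $4\sqrt{pd}$ and an edge has weight $2p$. This total is at most $2$ by induction on the depth, because
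\[
\exp\big(2(16d\sqrt{pd}+12pd^3)\big)\le e^{2/3}<2 .
\]
Finally $|W_t|\le2+2d(|U|+|I|)$, so $\E_y\delta\le2\cdot2^{-(\ell-2)/(2d)}\le4\cdot2^{-\ell/(2d)}$.
\end{proof}

\subsection{Clusters of Alarms under Bounded Load}

The argument above loses a factor of $d$ because a fired vertex claims all of its neighbors. Under bounded load we can afford to claim only those that receive an alarm. We first need three estimates on the model. Say that a set $\Gamma\subseteq V$ is \emph{lit} if the alarms inside $\Gamma$ connect it. A single vertex is always lit.

\begin{lemma}\label{lem:clusters}
Suppose the load is at most $L$. Let $w$ be a vertex and $s$ a value of $X_w$.
\begin{enumerate}
\item[(a)] $\sum_{\Gamma\ni w}(4L)^{-|\Gamma|}\Pr[\Gamma\text{ is lit}\mid X_w=s]\le\frac1{2L}$.
\item[(b)] Let $\Theta\ge1$ and $D_\Theta=\Theta^2e^{2\Theta L+2}$. If $D_\Theta\, pd^2\le1$, then
\[
\sum_{\Gamma\ni w,\ |\Gamma|\ge2}\Theta^{|\Gamma|}\Pr[\Gamma\text{ is lit}]\le D_\Theta\, pd.
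\]
\item[(c)] Let $U\subseteq V$, and let $\xi$ be the number of vertices of $U$ that meet an alarm. Then $\E2^\xi\le\exp(8e^{2L}pd|U|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) we bound the probability of being lit by a sum over spanning trees. For (a), the induction step is
\[
\frac1{4L}\prod_{e\ni w}\Big(1+\frac{h_e(s)}{2L}\Big)\le\frac{e^{1/2}}{4L}\le\frac1{2L}.
\]

For (b), the trees rooted at $w$, with a factor $\Theta$ for each edge, are counted by the recursion
\[
\Psi_w(s)=\prod_{e=wv}\big(1+t_e(s)\big),\qquad t_e(s)=\Theta\,\E[a_e(s,X_v)\Psi_v(X_v)].
\]
Let $\psi=e^{\Theta L+1}$. We claim that $\Psi_w\le\psi$ and $\E[\Psi_w(X_w)-1]\le\Theta\psi^2pd$. Suppose this holds for the children. Then $t_e(s)\le\Theta h_e(s)+\Theta\E[\Psi_v-1]$, so $\sum_et_e(s)\le\Theta L+D_\Theta pd^2\le\Theta L+1$. This gives the first claim. Also $\Psi_w-1\le\psi\sum_et_e$ and $\E t_e(X_w)\le\Theta\psi p$, which gives the second. The sum in (b) is at most $\Theta\E[\Psi_w-1]\le D_\Theta pd$.

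For (c), $2^\xi$ counts the subsets of $U$ that are covered by alarms. A minimal cover is a union of vertex-disjoint stars whose edges all meet $U$, and a cover with $j$ vertices serves at most $2^j$ subsets. Disjoint stars are independent, so
\[
\E2^\xi\le\exp\Big(\sum_S2^{|V(S)|}\Pr[\text{all edges of $S$ are alarms}]\Big),
\]
where $S$ ranges over such stars. Those with center $u$ that contain a given edge $e$ contribute at most $\E[4h_e(X_u)e^{2H_u(X_u)}]\le4pe^{2L}$. There are at most $2d|U|$ choices of $e$ and $u$.
\end{proof}

\subsection{Reaching the Counting Threshold}

We now prove Theorem~\ref{thm:overflow} in case (ii). Set
\[
\theta=256e^{4L},\qquad z=\frac1{4eL},\qquad\Theta=\frac{2\theta}z,\qquad c(L)=\frac1{4D_\Theta}.
\]
Then $pd^2\le c(L)$ also implies $48\theta Lpd^2\le1$ and $8e^{2L}pd^2\le\ln2$. We will show that
\begin{equation}\label{eq:goal}
\E_y\sum_\tau w(\tau)\,2^{|W_t|}\le5\Theta ,
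\end{equation}
which gives $\E_y\delta\le5\Theta\,2^{-\ell}$.

Let the units be the components of the graph of alarms, and keep every edge inside a unit. For each unit that receives a fresh alarm, the scan records the first such edge in a fixed order. The outcome $J$ is the set of recorded edges, oriented away from $B$, and $B(J)$ is the union of the units that they enter. This satisfies (1) and (2), and
\[
F_i\le\prod_{e=(u,w)\in J_i}F_e(\sigma_u),\qquad\text{where}\quad F_e(s)=\E_{x\sim\nu}\,a_e(s,x_w).
\]
If $w$ is a unit by itself, then $F_e=h_e$.

The recorded edges of a history arrange its units as a forest rooted in $B_0$. A \emph{leaf} is a one-vertex unit outside $B_0$ from which no recorded edge starts. The \emph{core} $C$ is $W_t$ without its leaves. The \emph{skeleton} $T$ now consists of the units of the core and the recorded edges between them. Call a one-vertex unit in $C\setminus B_0$ a \emph{relay}, and call a relay \emph{terminal} if it has no child in $T$. A terminal relay has at least one leaf as a child.

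We must sum over the leaves before taking a square root, since a union bound over them would be too expensive.

\paragraph{Step 1: fixed evidence and a fixed skeleton.}
Fix $y$, $T$ and a type. Let $\Omega$ consist of $C$ and all one-vertex units adjacent to $C$, so that $C\subseteq W_t\subseteq\Omega$. Put $M=m(C)Z_\Omega/Z$. For an assignment $\sigma$ to $C$, let $w_1(\sigma)$ be the sum of $w(\tau)$ over the histories with this skeleton, type and assignment. Let $w_4(\sigma)$ be the corresponding sum of $w(\tau)4^{|W_t|}$. Lemma~\ref{lem:first}(c) gives
\begin{equation}\label{eq:w1}
w_1(\sigma)\le M\nu(\sigma).
\end{equation}

Give each edge $e$ from a core vertex $u$ to a leaf the weight $4h_e(\sigma_u)$. The possible sets of such edges at $u$ have total weight at most $\zeta_u=e^{4L}$. If $u$ is a terminal relay the set is nonempty, and we may take $\zeta_u=4e^{4L}H_u(\sigma_u)$ instead. Define
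\[
\bar F(\sigma)=4^{|C|}\prod_{e=(u,w)\in T}F_e(\sigma_u)\prod_{u\in C}\zeta_u .
\]
If $\bar F(\sigma)=0$ then no history has this assignment, and we omit $\sigma$. By Lemma~\ref{lem:second},
\begin{equation}\label{eq:w4}
\sum_\sigma\frac{w_4(\sigma)}{\bar F(\sigma)}\le M\sum_\tau\draw(\tau)\prod_{u\in C}\frac{\prod_{e\text{ from $u$ to a leaf}}4h_e(\sigma_u)}{\zeta_u}\le M .
\end{equation}
To see the last inequality, generate $\tau$ one block at a time. Draw the values on the block, and then the set of leaves below each of its core vertices. Together with $T$ these sets determine the next outcome. The weights at each stage sum to at most $1$.

By Cauchy--Schwarz, \eqref{eq:w1} and \eqref{eq:w4}, these histories satisfy
\begin{equation}\label{eq:geo}
\sum_\tau w(\tau)2^{|W_t|}\le\sum_\sigma\sqrt{w_1(\sigma)w_4(\sigma)}\le M\sqrt{\E_\nu\bar F}.
\end{equation}

\paragraph{Step 2: averaging over the evidence.}
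Fix $T$. Evidence compatible with $T$ consists of observations $y_\Gamma$ inside each unit $\Gamma$ of $T$ that make it lit, silence on all other edges that touch $C$, and observations $y'$ on $G-C$. The quantities $m(C)$ and $\E_\nu\bar F$ depend only on the $y_\Gamma$. The set $\Omega$ and the number $Z_\Omega$ depend only on $y'$. We claim that
\begin{equation}\label{eq:outside}
\sum_{y'}Z_\Omega\le2^{|C|}.
\end{equation}

Let $Y'$ be a sample of the observations on $G-C$, and let $U$ be the set of neighbors of $C$ outside $C$. The sum in \eqref{eq:outside} is the expected number of $y'$ that agree with $Y'$ on the edges missing $\Omega(y')$. Such a $y'$ is silent on all other edges, so it is determined by the set $\Omega(y')\cap U$. Every alarm of $y'$ is an alarm of $Y'$, so this set contains every vertex of $U$ that meets no alarm of $Y'$. Hence there are at most $2^\xi$ choices, in the notation of Lemma~\ref{lem:clusters}(c). Since $|U|\le d|C|$, that lemma proves \eqref{eq:outside}.

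Every block except the last contains a core vertex, so there are at most $2^{|C|+1}$ types. Define
\[
Q_1(T)=\sum_{(y_\Gamma)}m(C)\,\E_{\sigma\sim\nu}\Big[\prod_{e=(u,w)\in T}F_e(\sigma_u)\prod_{u\text{ terminal}}H_u(\sigma_u)\Big],
\]
\[
Q_2(T)=\sum_{(y_\Gamma)}m(C)=\prod_{\Gamma\in T}\Pr[\Gamma\text{ is lit}].
\]
The constant factors in $\bar F$ amount to at most $(16e^{4L})^{|C|}$. So \eqref{eq:geo}, \eqref{eq:outside} and Cauchy--Schwarz bound the left side of \eqref{eq:goal} by $2\sum_T\sqrt{\theta^{|C|}Q_1(T)Q_2(T)}$. Let $j$ be the number of relays in $T$. By Cauchy--Schwarz again, this is at most $2\sqrt{\Sigma_1\Sigma_2}$, where
\[
\Sigma_1=\sum_T(8\theta d)^{j}z^{|C|-j}Q_1(T),\qquad
\Sigma_2=\sum_T(8d)^{-j}(\theta/z)^{|C|-j}Q_2(T).
\]

\paragraph{Step 3: the first tree sum.}
Let $\Phi_u(s)$ be the total weight in $\Sigma_1$ of the forests, including the empty one, that can hang below a vertex $u$ with value $s$. We claim that the children attached through an edge $e=(u,w)$ have total weight at most $h_e(s)/L$. This implies
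\[
\Phi_u(s)\le\exp(H_u(s)/L)\le e\qquad\text{and}\qquad\Phi_u(s)-1\le2H_u(s).
\]
Assume these bounds for the vertices below $u$. A relay at $w$ is either terminal or has a nonempty forest below it. Its value follows the prior, so its weight is at most
\[
h_e(s)\cdot8\theta d\cdot\E[H_w(X_w)+\Phi_w(X_w)-1]\le24\theta pd^2\,h_e(s)\le\frac{h_e(s)}{2L}.
\]
For a larger unit $\Gamma\ni w$, bound the forest below each of its vertices by $e$, whatever the value of that vertex. We have $\sum_{y_\Gamma}m(\Gamma)F_e(s)=\E[a_e(s,X_w)\mathbf 1\{\Gamma\text{ is lit}\}]$ and $ze=1/(4L)$. So by Lemma~\ref{lem:clusters}(a) these children have total weight at most
\[
\sum_{\Gamma\ni w}(4L)^{-|\Gamma|}\,\E[a_e(s,X_w)\mathbf 1\{\Gamma\text{ is lit}\}]\le\frac{h_e(s)}{2L}.
\]
This proves the claim. By the same lemma, the unit of a vertex of $b$, with everything below it, has total weight at most $1/2$. There are one or two such units, so $\Sigma_1\le\frac12+\frac14<1$.

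\paragraph{Step 4: the second tree sum.}
We claim that in $\Sigma_2$ the forests below a vertex have total weight at most $2$. Assume this for the vertices below it. Through each edge, a relay contributes at most $2/(8d)$. The larger units contribute at most $D_\Theta pd\le1/(4d)$, by Lemma~\ref{lem:clusters}(b) and the definition $\Theta=2\theta/z$. The claim follows from $(1+\frac1{2d})^d\le2$.

The unit of a vertex of $b$, with everything below it, has total weight at most $\Theta+D_\Theta pd\le2\Theta$. Hence $\Sigma_2\le2\Theta+4\Theta^2\le6\Theta^2$. So $2\sqrt{\Sigma_1\Sigma_2}\le5\Theta$, which proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:overflow}. \qed

\section{Sampling from the Posterior}\label{sec:alg}

We now prove Theorem~\ref{thm:main}. The algorithm is a form of simulated tempering with regeneration \cite{GT}. Its weights are learned one stage at a time, in the spirit of \cite{JSV}.

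\subsection{Adding One Observation}

Order the edges as $e_1,\dots,e_m$. A superscript $i$ will refer to the network with only the first $i$ edges, so that $\mu^0=\pi$, $Z^0=1$ and $\mu^m=\mu$. These subnetworks inherit condition (i) or (ii). Let $\cW_i$ and $\delta_i$ be the family and the overflow of Section~\ref{sec:proc} for network $i-1$ with root $e_i$. Let $q_i=Z^{i-1}/Z^i\ge1$.

The density of $\mu^i$ with respect to $\mu^{i-1}$ is $q_iK_{e_i}$. It is at most $q_i$ and depends only on $x_{B_0}$. Lemma~\ref{lem:local} therefore gives, for every $\phi$ with values in $[0,1]$,
\begin{equation}\label{eq:step}
|\E_{\mu^i}\phi-\E_{\mu^{i-1}}\phi|\le2q_i\Big(\delta_i+\frac{2^\ell}{Z^{i-1}}\sum_{W\in\cW_i}\E_\pi\big[f^{i-1}_W|\phi-\phi_W|\big]\Big).
\end{equation}

Set $q=3mr/\eps$. Let $\ell\ge2$ be the least integer with $\frac{3m}\eps C_02^{-\ell/(2d)}\le\frac\eps{16q}$, and set
\[
\Lambda=\frac3\eps\big(1+m(edr^d)^\ell\big),\qquad\kappa=\Big\lceil\frac{80\,q\,2^\ell\Lambda}\eps\Big\rceil^{-2}.
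\]
Call the evidence \emph{good} if
\[
\sum_iq_i\le q,\qquad\sum_i\delta_i\le\frac\eps{16q},\qquad1+\sum_i\sum_{W\in\cW_i}\frac{Z_W^{i-1}}{Z^{i-1}}\le\Lambda .
\]
As in \eqref{eq:erase}, $\E_yq_i\le r$. By this bound, Theorem~\ref{thm:overflow}, \eqref{eq:erase} and Markov's inequality, each condition fails with probability at most $\eps/3$. From now on we fix good evidence.

\subsection{A Trial}

Suppose that at stage $j$ we have estimates $\hat Z^i\in[Z^i/2,\,2Z^i]$ for all $i<j$. For $i\le j$ and $W\in\cW_i$ define
\[
g_{i,W}(x)=\frac{f^{i-1}_W(x)}{\hat Z^{i-1}},\qquad g(x)=1+\sum_{i,W}g_{i,W}(x).
\]
Then $\E_\pi g\le2\Lambda$.

\medskip
\noindent\textsc{Trial}. Draw $x\sim\pi$ and repeat the following.
\begin{enumerate}\itemsep0pt
\item With probability $\kappa$, stop. In that case output $x$ with probability $f^j_\emptyset(x)/(\hat Z^{j-1}g(x))$, and otherwise fail.
\item Fail with probability $1/g(x)$. With probability $g_{i,W}(x)/g(x)$ choose the pair $(i,W)$ instead, and redraw $x_W$ from the prior.
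\end{enumerate}
The output probability is at most $1$, because $e_j\in\cW_j$ and $f^j_\emptyset\le f^{j-1}_{e_j}$.

\begin{lemma}\label{lem:trial}
There is a function $\phi$ with values in $[0,1]$ and $\E_{\mu^j}\phi\le\eps/4$ such that a trial outputs $x$ with probability
\[
\kappa\,\frac{Z^j}{\hat Z^{j-1}}\,\mu^j(x)\,\big(1-\phi(x)\big).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the substochastic matrix of the moves in step 2, so that $Q1=1-1/g$. Since $g_{i,W}$ does not depend on $x_W$, the matrix $Q$ is reversible with respect to $\pi g$. Let
\[
v=\sum_{s\ge0}(1-\kappa)^sQ^s(1/g),\qquad\phi=1-v.
\]
Then $0\le v\le1$, since $1/g=(I-Q)1$. The initial law has density $1/g$ with respect to $\pi g$. By reversibility the trial stops at $x$ with probability $\kappa\,\pi(x)g(x)v(x)$. This gives the formula in the lemma.

It remains to bound $\E_{\mu^j}\phi$. From $v=1/g+(1-\kappa)Qv$ we obtain $(I-Q)\phi=\kappa Qv$. Multiply by $\phi\,\pi g$ and sum over $x$. This gives
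\[
\E_\pi\phi^2+\sum_{i,W}\E_\pi\big[g_{i,W}(\phi-\phi_W)^2\big]\le\kappa\,\E_\pi g\le2\kappa\Lambda .
\]
By Cauchy--Schwarz, both $\E_\pi\phi$ and $\sum_{i,W}\E_\pi[g_{i,W}|\phi-\phi_W|]$ are at most $2\Lambda\sqrt\kappa$. Now sum \eqref{eq:step} over $i\le j$, and use $f_W^{i-1}/Z^{i-1}\le2g_{i,W}$. We get
\[
\E_{\mu^j}\phi\le2\Lambda\sqrt\kappa+2q\Big(\frac\eps{16q}+4\cdot2^\ell\Lambda\sqrt\kappa\Big)\le\frac\eps8+10q2^\ell\Lambda\sqrt\kappa\le\frac\eps4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $\hat Z^0=1$. At stage $j$, Lemma~\ref{lem:trial} shows that a trial succeeds with probability between $(1-\eps/4)\kappa Z^j/\hat Z^{j-1}$ and $\kappa Z^j/\hat Z^{j-1}$. This probability is at least $\kappa/(3q)$. Run $O(q\kappa^{-1}\eps^{-2}\log(m/\eps))$ independent trials, and let $\hat Z^j$ be the fraction of successes multiplied by $\hat Z^{j-1}/\kappa$. If there are no successes, halt with an arbitrary answer. By the Chernoff bound, $\hat Z^j$ is within a factor $1\pm\eps/2$ of $Z^j$, except with probability $\eps/(2m)$. In particular, errors do not accumulate from one stage to the next.

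Output $\hat Z^m$ and the result of the first successful trial of stage $m$. With probability at least $1-\eps/2$ all the estimates are accurate. By Lemma~\ref{lem:trial}, a successful trial run with accurate weights has law proportional to $\mu(1-\phi)$, which is within $\eps/4$ of $\mu$. The total error is less than $\eps$.

A trial takes at most $1/\kappa$ steps in expectation, and each step examines at most $m(ed)^\ell$ pairs. Since $\ell=O(d\log(C_0nr/\eps))$, the running time is as claimed.
\end{proof}

\section{A Matching Lower Bound}\label{sec:hard}

We use the following form of the assumption that sparse noisy parities are pseudorandom. It goes back to Feige \cite{F} and Alekhnovich \cite{Al}.

\begin{assumption}\label{ass:lpn}
Choose $240N$ independent uniformly random ordered triples of distinct indices in $[N]$, and a uniformly random secret $z\in\mathbb F_2^N$. Label each triple with the sum of its three coordinates of $z$, flipped independently with probability $1/10$. No randomized polynomial time algorithm, given the triples, distinguishes these labels from uniformly random ones with constant advantage for all large $N$.
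\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The network.} Let $g=\lfloor d/4321\rfloor$, and choose $120gN$ random triples. Retain a triple if each of its indices lies in at most $4320g$ other triples. Create one vertex for each triple, and $g$ vertices, called \emph{copies}, for each index. Each vertex is independently \emph{active} with probability $1/g$. An active copy holds a uniform bit. An active triple holds a vector $t\in\mathbb F_2^3$ whose parity is odd with probability $1/10$, and which is uniform given its parity.

Join each retained triple to all copies of its three indices. An edge is silent unless both endpoints are active. In that case it raises one of two alarms, which reports the bit of the copy plus the corresponding coordinate of $t$. The degrees are at most $4321g\le d$, the load is at most $4321$, and $p\le g^{-2}\le10^8/d^2$.

\emph{Simulating the evidence.} We are given an instance of Assumption~\ref{ass:lpn}. First decide which vertices are active, and reject if more than $240N$ triple vertices are. This has exponentially small probability. Place the given triples at the active triple vertices, and fresh random triples at the others.

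Draw a uniform bit $r_c$ for each active copy $c$. For each active triple, draw $(o_1,o_2,o_3)$ uniformly subject to its sum being the label. Let the edge to an active copy $c$ of its $a$th index report $o_a+r_c$. If the labels come from a secret $z$, this evidence has the law of the model. Indeed it corresponds to the bit $z_i+r_c$ at a copy $c$ of index $i$, and to $t_a=o_a+z_{i_a}$ at the triple $(i_1,i_2,i_3)$.

\emph{The test.} Call a triple \emph{complete} if it is retained and active and each of its indices has an active copy. Run the supposed sampler on the evidence. Let $\hat z_i$ be $r_c$ plus the sampled bit at the first active copy $c$ of $i$, or $0$ if this is undefined. Accept if there are at least $10N$ complete triples and $\hat z$ agrees with the labels of at least three quarters of them.

If the labels are uniform, then Hoeffding's inequality and a union bound over $\hat z$ show that the test accepts with probability at most $2^Ne^{-10N/8}=o(1)$.

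Now suppose the labels come from a secret. The indices of a triple have at most $1080g$ other occurrences in expectation, so the triple is retained with probability at least $3/4$. The expected number of complete triples is therefore at least $120N\cdot\frac34(1-1/e)^3>22.5N$. This number exceeds $240N$ only with exponentially small probability. So for large $N$ it is at least $10N$ with probability at least $1/20$.

The evidence determines the complete triples and the active copies of their indices. For an exact posterior sample, $\hat z$ agrees with the label of a complete triple precisely when the sampled vector $t$ has even parity. An exact posterior sample, together with the evidence, has the same law as $(X,Y)$. So when there are at least $10N$ complete triples, at most a quarter of these parities are odd, except with probability $o(1)$. With a sampler of average error $1/40$, the test accepts with probability at least $1/20-1/40-o(1)$. This contradicts Assumption~\ref{ass:lpn}.
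\end{proof}

\section{Conclusion}

For pairwise networks of bounded load, inference from typical evidence is tractable up to the scale of the counting local lemma, even though the posterior need not satisfy any local lemma condition. Two questions remain.

The first is whether the load can be dropped from condition (ii). When one variable causes many alarms, the silence of its other edges carries a great deal of information. We only know how to account for this by absorbing its whole neighborhood, which is where condition (i) loses a factor of $d$.

The second is whether the same threshold holds for observations with more hidden parents, and in particular for all cause networks with $k\ge(2+o(1))\log d$. Our count of skeletons charges each fresh alarm to a single earlier variable, and this is no longer possible when an observation joins several of them.

\begin{thebibliography}{99}

\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. {\em Annals of Applied Probability}, 30(3), 2020.

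\bibitem{Ach} D. Achlioptas. A sampling Lov\'asz Local Lemma. {\em ArXiv}:2609.18712, 2026.

\bibitem{Al} M. Alekhnovich. More on average case vs approximation complexity. In {\em FOCS}, 2003.

\bibitem{A} N. Alon. A parallel algorithmic version of the local lemma. {\em Random Structures and Algorithms}, 2(4), 1991.

\bibitem{BGGGS} I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, H. Guo and D. \v{S}tefankovi\v{c}. Approximation via correlation decay when strong spatial mixing fails. {\em SIAM Journal on Computing}, 48(2), 2019.

\bibitem{BCKL} C. Borgs, J. Chayes, J. Kahn and L. Lov\'asz. Left and right convergence of graphs with bounded degree. {\em Random Structures and Algorithms}, 42(1), 2013.

\bibitem{DL} P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is $NP$-hard. {\em Artificial Intelligence}, 60, 1993.

\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz. Problems and results on $3$-chromatic hypergraphs and some related questions. In {\em Infinite and Finite Sets}, 1975.

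\bibitem{F} U. Feige. Relations between average case complexity and approximation complexity. In {\em STOC}, 2002.

\bibitem{FGYZ} W. Feng, H. Guo, Y. Yin and C. Zhang. Fast sampling and counting $k$-SAT solutions in the local lemma regime. {\em Journal of the ACM}, 68(6), 2021.

\bibitem{GT} C. Geyer and E. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. {\em Journal of the American Statistical Association}, 90, 1995.

\bibitem{HWY} K. He, C. Wang and Y. Yin. Sampling Lov\'asz local lemma for general constraint satisfaction solutions in near-linear time. In {\em FOCS}, 2022.

\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. In {\em STOC}, 2025.

\bibitem{JMP} V. Jain, C. Mizgerd and H. T. Pham. A general counting and sampling Lov\'asz local lemma. {\em ArXiv}:2609.23671, 2026.

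\bibitem{JPV} V. Jain, H. T. Pham and T.-D. Vuong. Towards the sampling Lov\'asz Local Lemma. In {\em FOCS}, 2021.

\bibitem{JSV} M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. {\em Journal of the ACM}, 51(4), 2004.

\bibitem{LWYZZ} H. Liu, C. Wang, Y. Yin, Y. Zhang and C. Zhou. A counting and sampling Lov\'asz Local Lemma. {\em ArXiv}:2608.08616, 2026.

\bibitem{M} A. Moitra. Approximate counting, the Lov\'asz Local Lemma and inference in graphical models. {\em ArXiv}:1610.04317, 2016; {\em Journal of the ACM}, 66(2), 2019.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. {\em Mathematical Statistics and Learning}, 2(1), 2020.

\bibitem{TBP} Z. Tobias, N. P. Breuckmann and B. Placke. Optimal decoding with the worm. {\em ArXiv}:2603.05428, 2026.

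\bibitem{WY} C. Wang and Y. Yin. A sampling Lov\'asz local lemma for large domain sizes. In {\em FOCS}, 2024.

\bibitem{WYYZ} C. Wang, Y. Yin, Y. Yu and Y. Zhang. Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction. {\em ArXiv}:2612.37672, 2026.

\end{thebibliography}
\end{document}
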